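\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hf}{\mathcal{H}_{k^f}}
\newcommand{\ftr}{f^{\mathrm{tr}}}
\newcommand{\rbox}{\rho^{\square}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Limits on improving energy-based kernel regression bounds\\ under dependent noise}
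\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression bounds for energy-bounded noise are exact for a given noise ellipsoid, but they appear to waste probabilistic information about the noise. We determine how much is wasted once the noise kernel is treated as a design variable. For every kernel and every set of inputs, any uniform confidence band of level at least $95\%$ that is valid for bounded, zero-mean, three-wise independent noise is matched within a factor of five, at all test points at once, by a deterministic envelope that uses one energy constraint and the amplitude bound. For narrow bands the energy constraint alone suffices. The factor tends to two as the width and the failure probability decrease, and two is best possible. As a consequence, we obtain the optimal width for an arbitrary kernel in terms of its effective dimension. We also show that three is the exact threshold, by deriving the minimax width for Mat\'ern kernels under $r$-wise independence for every $r\geq2$.
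\end{abstract}

\section{Introduction}

Using a kernel-based estimate in a safety-critical task requires an error bound that holds at all inputs simultaneously. Probabilistic bounds of this kind usually assume independent or conditionally zero-mean noise \citep{srinivas,abbasi,flynn,teutsch}. Deterministic bounds assume only that the noise lies in a known set \citep{scharnhorst}. When this set is an ellipsoid described by a noise kernel, \citet{lahr25} express the exact worst-case envelope through Gaussian process (GP) posteriors. \citet{lahr26} extend the formula to intersections of ellipsoids.

These envelopes are optimal for the given noise set, which says nothing about competitors that exploit the distribution of the noise. Indeed, in the experiment of \citet[Section~4.3]{lahr25}, the envelope for the Dirac noise kernel stops shrinking as data accumulate and is overtaken by a probabilistic bound. Their theory, however, allows an arbitrary noise kernel. This raises two questions. By how much can a confidence band of any form improve on the envelope with the \emph{best} noise kernel? And how much independence is needed for a large improvement?

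\paragraph*{Contribution}
We prove a lower bound on all confidence bands, valid for every kernel, every set of inputs and every sample size. Under bounded, zero-mean, three-wise independent noise, no narrow band improves on the best envelope by more than a factor of essentially two (Theorem~\ref{thm:main}), and an example shows that two cannot be lowered (Proposition~\ref{prop:sharp}). The key step is a construction that hides a family of signals inside three-wise independent noise, using almost all the room left by the covariance constraint (Lemma~\ref{lem:plant}). We deduce the optimal average width for every kernel, together with an explicit noise kernel attaining it up to a constant (Corollary~\ref{cor:deff}). Finally, we find the minimax width for Mat\'ern kernels under $r$-wise independence (Theorem~\ref{thm:matern}). It shows that four-wise independence already permits an unbounded improvement.

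\paragraph*{Notation}
We write $\|v\|_P^2\doteq v^\top Pv$, and $\preceq$ denotes the semidefinite order. For a function $g$, the vector $g_\X\in\R^N$ collects its values at the training inputs. For $a\in[-1,1]^N$, the law of $N$ independent random signs with mean vector $a$ is $Q_a$. A law on $\{-1,1\}^N$ is \emph{$r$-wise uniform} if every set of at most $r$ coordinates is uniformly distributed. Inequalities between functions, or between measures on $\{-1,1\}^N$, are point-wise.

\section{Problem set-up}

An unknown function $\ftr\colon\cX\to\R$, with $\cX\subseteq\R^{n_x}$, is observed through
\begin{equation*}
y_i=\ftr(x_i)+w_i,\qquad i=1,\dots,N.
\end{equation*}

\begin{assumption}\label{ass:f}
The inputs $\X\doteq\{x_1,\dots,x_N\}$ are fixed and distinct. The function $\ftr$ lies in the ball $\cB\doteq\{f:\|f\|_{\Hf}\leq\Gamma_f\}$, $\Gamma_f>0$, of the reproducing kernel Hilbert space (RKHS) of a positive-semidefinite kernel $k^f$.
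\end{assumption}

For a fixed $\epsilon>0$, let $\cW_r$ be the class of noise laws for which $\E w_i=0$, $|w_i|\leq\epsilon$, and every set of at most $r$ entries of $w$ is independent. Fix a failure probability $\delta\in(0,1)$. We call a half-width $b\colon\cX\to[0,\infty]$ \emph{achievable} for a class of noise laws if some estimator $y\mapsto\hat f_y$ satisfies
\begin{equation}\label{eq:achievable}
\Pr\big[\,|\hat f_y(x)-\ftr(x)|\leq b(x)\ \ \forall x\in\cX\,\big]\geq1-\delta
\end{equation}
for all $\ftr\in\cB$ and all laws in the class. The estimator is arbitrary; in particular, it need not be linear or return an element of the RKHS.\footnote{If the event in \eqref{eq:achievable} is not measurable, inner probability is meant. All our lower bounds use finitely supported laws.}

We compare such bands with deterministic envelopes. For a matrix $P\succ0$, define
\begin{equation}\label{eq:envelope}
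\overline f_P(x)\doteq\sup\{f(x): f\in\cB,\ \|y-f_\X\|_P\leq1\},
\end{equation}
and define $\underline f_P$ as the corresponding infimum. This is the envelope of \citet{lahr25} for a noise kernel with Gram matrix $K^w$ and norm bound $\Gamma_w$ satisfying $P^{-1}=\Gamma_w^2K^w$. Their Theorem~1 evaluates it by a scalar search over GP bounds. Like \citet{lahr26}, we allow every positive-definite matrix. The half-width of the envelope at $y=0$ is
\begin{equation}\label{eq:rho}
\rho_P(x)\doteq\sup\{|g(x)|: g\in\cB,\ \|g_\X\|_P\leq1\}.
\end{equation}
Adding the amplitude constraint $\|y-f_\X\|_\infty\leq\epsilon$ to \eqref{eq:envelope} gives an envelope covered by \citet{lahr26}. Its half-width at $y=0$ is denoted by $\rbox_P$, so that $\rbox_P\leq\rho_P$. We call $P$ \emph{admissible} if $P\succ0$ and $\epsilon^2\tr P\leq\delta$.

\section{Lower bounds for confidence bands under dependent noise}

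We first collect two preliminary results in Section~\ref{sec:prelim}. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:special} gives an explicit width and a variant for correlated noise, and Section~\ref{sec:higher} treats higher orders of independence.

\subsection{Valid envelopes and hidden signals}\label{sec:prelim}

By Markov's inequality, every admissible noise kernel yields a confidence band.

\begin{lemma}\label{lem:valid}
Let Assumption~\ref{ass:f} hold and let $P$ be admissible. For every $y$, the two envelopes, if non-empty, have half-widths at most $\rho_P$ and $\rbox_P$, respectively. Both $\rho_P$ and $\rbox_P$ are achievable for $\cW_2$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. A converse requires noise that occasionally imitates a signal, while any three of its entries look perfectly random. The next lemma supplies it.

\begin{lemma}\label{lem:plant}
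Let $0<A\leq1$, $c>0$, $a_1,\dots,a_J\in[-A,A]^N$ and $\mu_1,\dots,\mu_J>0$, and set $\eta\doteq\sum_j\mu_j$. Suppose that
\begin{equation}\label{eq:plantcond}
\sum_j\mu_ja_ja_j^\top\preceq cI_N,\qquad \eta+c+\frac\pi2(\eta A^2)^{1/3}\leq1 .
\end{equation}
Then there is a three-wise uniform law $Q$ with $Q\geq\sum_j\frac{\mu_j}2(Q_{a_j}+Q_{-a_j})$.
\end{lemma}

\emph{Sketch of proof:} The hidden component creates correlations, which the remaining mass must cancel exactly. A sign vector produced by the Gram--Schmidt walk over-compensates them, and the excess is a positive-semidefinite matrix with small diagonal. Because its diagonal is small, this excess can be restored by the signs of a Gaussian vector that receives little mass. Appendix~\ref{app:plant} gives the details.

\subsection{Optimality of the best noise kernel}\label{sec:main}

For $\alpha\in(0,2/5]$ and $\delta\in(0,1/20]$, define
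\begin{equation*}
C(\alpha,\delta)\doteq\frac{2}{1-\alpha}\left(1-2\delta-\frac\pi2\Big(\frac{\delta\alpha^2}{(1-\alpha)^2}\Big)^{1/3}\right)^{-1/2}.
\end{equation*}
This function increases in both arguments, with $2<C(\alpha,\delta)\leq C(2/5,1/20)<5$. It tends to $2/\sqrt{1-2\delta}$ as $\alpha\to0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:f} hold, let $\delta\leq1/20$, and let $b$ be achievable for $\cW_3$.
\begin{enumerate}
\item[(i)] If $\max_ib(x_i)<\alpha\epsilon/2$ for some $\alpha\in(0,2/5]$, then there is an admissible $P$ such that
\begin{equation*}
\rho_P(x)\leq C(\alpha,\delta)\,b(x)\qquad\text{for all }x\in\cX.
\end{equation*}
\item[(ii)] Without any condition on $b$, there is an admissible $P$ such that $\rbox_P(x)\leq5\,b(x)$ for all $x\in\cX$.
\end{enumerate}
\end{theorem}

\emph{Sketch of proof:} Consider the functions of small amplitude in $\cB$ that exceed $2b$ in absolute value somewhere. The estimator must tell each of them apart from the zero function. By convex duality, either one ellipsoid of small trace excludes all of them, or some mixture of them has a small second-moment matrix. In the second case, Lemma~\ref{lem:plant} hides the mixture in three-wise independent noise, and the estimator fails too often at $\ftr=0$. The full argument is in Appendix~\ref{app:main}.

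The matrix $P$ depends neither on the measurements nor on the test point. Moreover, the envelope in (i) remains valid for all uncorrelated zero-mean noise of variance at most $\epsilon^2$, bounded or not. At the $99\%$ level, boundedness, three-wise independence and the freedom to use any estimator are therefore jointly worth a factor below $2.03$ for sufficiently narrow bands.

\begin{remark}
Data-dependent widths do not escape Theorem~\ref{thm:main}. Suppose that a band of random width covers $\ftr$ with probability at least $1-\delta$ under $\cW_3$. Suppose also that, under \emph{fully independent} noise from this class, it covers $\ftr$ and has half-width at most $b$ with probability at least $1-\delta$. Then (i) and (ii) still hold; see Appendix~\ref{app:mainproof}.
\end{remark}

The following example shows that the factor two is necessary.

\begin{proposition}\label{prop:sharp}
Let $\delta\in(0,1)$, $\alpha>0$ and $C<2$. There are a kernel, inputs, a radius $\Gamma_f$ and a constant $b\in(0,\alpha\epsilon/2)$ with the following properties. The half-width $b$ is achievable for the class of all laws with $\E ww^\top\preceq\epsilon^2I_N$, and hence for $\cW_3$. Every admissible $P$ satisfies $\max_x\rbox_P(x)>Cb$.
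\end{proposition}

\subsection{Explicit widths and correlated noise}\label{sec:special}

\paragraph{Optimal average width.}
Let $K\neq0$ be the Gram matrix of $k^f$ on $\X$, and let $k_x\doteq k^f(\cdot,x)$. Define
\begin{equation*}
H_\sigma\doteq K(K+\sigma^2I_N)^{-1},\qquad
\Sigma_\sigma(x)\doteq k^f(x,x)-(k_x)_\X^\top(K+\sigma^2I_N)^{-1}(k_x)_\X .
\end{equation*}
The effective dimension $\tr H_\sigma$ is positive and decreasing in $\sigma$. Hence, exactly one $\sigma_\star>0$ solves $\delta\Gamma_f^2\sigma^2=\epsilon^2\tr H_\sigma$. Set
\begin{equation*}
d_\star\doteq\tr H_{\sigma_\star},\qquad
b_\star\doteq\frac{\epsilon\,d_\star}{\sqrt{N\delta}},\qquad
P_\star\doteq\frac{\delta}{2\epsilon^2}\Big(\frac{H_{\sigma_\star}}{d_\star}+\frac{I_N}N\Big),
\end{equation*}
and write $\|b\|_N^2\doteq\frac1N\sum_ib(x_i)^2$.

\begin{corollary}\label{cor:deff}
Let Assumption~\ref{ass:f} hold and let $\delta\leq1/20$.
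\begin{enumerate}
\item[(i)] The matrix $P_\star$ is admissible, $\rho_{P_\star}\leq2\Gamma_f\sqrt{\Sigma_{\sigma_\star}}$ on $\cX$, and $\|\rho_{P_\star}\|_N\leq2b_\star$.
\item[(ii)] If $b$ is achievable for $\cW_3$ and $\max_ib(x_i)<\epsilon/5$, then $\|b\|_N\geq b_\star/8$.
\end{enumerate}
\end{corollary}

Thus, for every kernel, the optimal width of a narrow band is linear in the effective dimension. It exceeds the usual estimation scale $\epsilon\sqrt{d_\star/N}$ by a factor of order $\sqrt{d_\star/\delta}$.

\paragraph{Correlated and biased noise.}
When only second moments are constrained, Lemma~\ref{lem:plant} is not needed and the factor is two at every confidence level. Let $\cS$ be a compact convex set of positive-semidefinite matrices that contains a positive-definite one. Let $\cW(\cS)$ be the class of laws with $\E ww^\top\preceq S$ for some $S\in\cS$. We call $P\succ0$ \emph{$\cS$-admissible} if $\tr(PS)\leq\delta$ for all $S\in\cS$.

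\begin{proposition}\label{prop:moments}
Let Assumption~\ref{ass:f} hold and let $\delta\in(0,1)$. If $P$ is $\cS$-admissible, then $\rho_P$ is achievable for $\cW(\cS)$. Conversely, if $b$ is achievable for $\cW(\cS)$ and $C>2$, then $\rho_P\leq Cb$ for some $\cS$-admissible $P$.
\end{proposition}

By Proposition~\ref{prop:sharp}, the converse is false for every $C<2$.

\subsection{Higher orders of independence}\label{sec:higher}

Theorem~\ref{thm:main} does not extend to $\cW_4$ with any constant, even for standard kernels.

\begin{theorem}\label{thm:matern}
Let Assumption~\ref{ass:f} hold with a Mat\'ern kernel of smoothness $\nu>0$ on $\cX=[0,1]^{n_x}$, and with the grid $\X=\{\frac{1}{2n},\frac{3}{2n},\dots,\frac{2n-1}{2n}\}^{n_x}$, so that $N=n^{n_x}$. Let $\delta\leq1/20$, $r\geq2$ and $q\doteq\lfloor r/2\rfloor$. Denote by $b_r(N)$ the infimum of the constant half-widths that are achievable for $\cW_r$. Then, for all sufficiently large $N$,
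\begin{equation*}
b_r(N)\asymp\big(N\delta^{1/q}\big)^{-\frac{\nu}{2\nu+n_x+n_x/q}},
\end{equation*}
with constants that depend on neither $N$ nor $\delta$.
\end{theorem}

\emph{Sketch of proof:} Split the domain into cells. The upper bound follows from local polynomial fits and a $2q$-th moment bound in each cell. For the lower bound, each cell independently hides a bump with small probability. Hypercontractivity shows that this is compatible with $(2q+1)$-wise independence. The proof is in Appendix~\ref{app:matern}.

For fixed $\delta$, the rate is $N^{-\nu/(2\nu+2n_x)}$ for $r\in\{2,3\}$ and $N^{-\nu/(2\nu+3n_x/2)}$ for $r\in\{4,5\}$. By Lemma~\ref{lem:valid}, no admissible envelope beats the first rate. Appendix~\ref{app:calibration} shows that this remains so if the energy constraint is only required to hold with probability $1-\delta$ under fully independent noise.

\section{Related work and discussion}

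\subsection{Comparison with deterministic bounds}

Worst-case estimation for a prescribed noise set is the subject of optimal recovery \citep{melkman,foucart} and of the envelopes of \citet{scharnhorst,lahr25,lahr26}. Their optimality statements compare methods that know the same noise set. Theorem~\ref{thm:main} compares the envelopes with methods that know much more about the noise.

Corollary~\ref{cor:deff} also explains the plateau observed by \citet{lahr25}. For the Dirac noise kernel with $\Gamma_w^2=N\epsilon^2$, every $g\in\cB$ with $|g|\leq\epsilon$ is feasible in \eqref{eq:rho}, whatever the value of $N$. The matrix $P_\star$ instead places half of its trace in the directions that smooth functions occupy. For their squared-exponential kernel on an interval, $\tr H_1\leq\log\det(I_N+K)=O(\log^2N)$ \citep{srinivas}. Since $d_\star\leq\max\{\tr H_1,\delta\Gamma_f^2/\epsilon^2\}$, the envelope for $P_\star$ has root-mean-square half-width $O(N^{-1/2}\log^2N)$ on $\X$, and this needs only uncorrelated zero-mean noise.

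\subsection{Comparison with probabilistic bounds}

Building a band by optimizing over a high-probability ellipsoid is an established technique \citep{csaji,flynn}, and the quadratic form $w^\top H_\sigma w$ behind $P_\star$ is the one controlled by \citet{abbasi}. Lemma~\ref{lem:valid} and Corollary~\ref{cor:deff}(i) are routine variants of these ideas; our contribution is the converse. For i.i.d.\ noise of bounded variance, \citet{teutsch} combine Chebyshev's inequality with a union bound, at a cost polynomial in a covering number. Theorem~\ref{thm:matern} shows that, under any fixed order of independence, a polynomial loss is unavoidable even for bounded noise.

\citet{lattimore} and \citet{hu} show that a factor of the square root of the information gain is necessary when the inputs are chosen adaptively, for specially constructed problems. Corollary~\ref{cor:deff} gives an analogous factor for fixed inputs, every kernel and every estimator, but under dependent noise. Neither result implies the other.

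The closest precedents for reducing statistical optimality to optimal recovery are due to \citet{donohoa,donohob}. They concern Gaussian noise, and either a single linear functional or the asymptotic sup-norm risk. \citet{juditsky} allow a set of noise covariances and prove that linear estimates have optimal expected risk up to logarithmic factors, for a structured family of signal sets and norms. We are not aware of an earlier result that matches an arbitrary band at all test points within an absolute constant.

\subsection{Origin of the proof techniques}

Lemma~\ref{lem:dual} below is a form of the duality behind sharp multivariate Chebyshev inequalities \citep{marshall,isii}. Lemma~\ref{lem:plant} combines the covariance bound of \citet{harshaw} for the Gram--Schmidt walk of \citet{bansal} with the sine transform of \citet{krivine}. The use of duality and hypercontractivity in Lemma~\ref{lem:higher} follows \citet{austrin} and \citet{odonnellzhao}.

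\subsection{Limitations}

The lower bounds are minimax over $\cW_r$. They do not cover a known marginal distribution, martingale-difference noise or adaptive inputs. The matrix in Theorem~\ref{thm:main} comes from a separation argument, and we give a closed form only for the average width. For narrow bands and fixed $\delta$, the best factor is located between $2$ and $2/\sqrt{1-2\delta}$. For wide bands, we only show that it lies between $2$ and $5$.

\section{Conclusions}

With a suitable noise kernel, the deterministic envelope of \citet{lahr25} is within a factor of essentially two of every narrow confidence band that tolerates three-wise independent noise, and this factor is sharp. Larger gains require stronger assumptions, and for Mat\'ern kernels four-wise independence is enough to obtain them. When such assumptions cannot be justified, tuning the noise kernel captures all of the available improvement up to this constant.

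\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\noindent{\Large\bfseries Technical Appendix}
\medskip

Appendix~\ref{app:aux} proves Lemma~\ref{lem:valid} and two auxiliary results. Appendix~\ref{app:plant} proves Lemma~\ref{lem:plant}. Theorem~\ref{thm:main}, both propositions and Corollary~\ref{cor:deff} are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:matern} in Appendix~\ref{app:matern}.

\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

If $f_1$ and $f_2$ are feasible in \eqref{eq:envelope}, then $(f_1-f_2)/2$ is feasible in \eqref{eq:rho}. Hence $\overline f_P-\underline f_P\leq2\rho_P$. Under $\cW_2$ we have $\E ww^\top\preceq\epsilon^2I_N$, so
\[
\Pr[\|w\|_P\geq1]\leq\tr(P\,\E ww^\top)\leq\delta.
\]
Outside this event, $\ftr$ is feasible, so the midpoint of the envelope is within $\rho_P$ of $\ftr$ everywhere. The argument is unchanged when the amplitude constraint is added. \qed

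\subsection{Separation by an ellipsoid}

\begin{lemma}\label{lem:dual}
Let $V\subseteq\R^N$, let $\eta_0>0$, and let $\cS$ be as in Section~\ref{sec:special}. At least one of the following holds.
\begin{enumerate}
\item[(a)] Some $P\succeq0$ satisfies $\max_{S\in\cS}\tr(PS)\leq\eta_0$ and $v^\top Pv\geq1$ for all $v\in V$.
\item[(b)] There are finitely many $v_j\in V$ and $\mu_j>0$ with $\sum_j\mu_j>\eta_0$ and $\sum_j\mu_jv_jv_j^\top\preceq S$ for some $S\in\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V$ is empty, take $P=0$. Otherwise, suppose that (b) fails and let $\eta>\eta_0$. The convex sets $\eta\operatorname{conv}\{vv^\top:v\in V\}$ and $\{S-Z:S\in\cS,\ Z\succeq0\}$ are then disjoint. Hence, some symmetric $P_\eta\neq0$ satisfies
\[
\eta\,v^\top P_\eta v\geq\tr\big(P_\eta(S-Z)\big)\qquad\text{for all }v\in V,\ S\in\cS,\ Z\succeq0.
\]
Since $Z\succeq0$ is arbitrary, $P_\eta\succeq0$. As $\cS$ contains some $S_0\succ0$, we may normalize $\max_{S}\tr(P_\eta S)=\eta$, which gives $v^\top P_\eta v\geq1$ on $V$. The inequality $\tr(P_\eta S_0)\leq\eta$ keeps $P_\eta$ bounded as $\eta\downarrow\eta_0$, and any limit point satisfies (a).
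\end{proof}

\subsection{Signs with small covariance}

The next statement is the covariance bound of \citet{harshaw} for the Gram--Schmidt walk. We include a short proof for completeness.

\begin{lemma}\label{lem:gsw}
If $M\succ0$ and $M_{ii}\leq1$ for all $i$, then there is a random vector $z\in\{-1,1\}^N$, with the same law as $-z$, such that $\E zz^\top\preceq M^{-1}$.
\end{lemma}

\begin{proof}
For an index set $\I$, let $W_\I$ be the inverse of $M_{\I,\I}$ padded with zeros, with $W_\emptyset=0$. For $p\in\I$, block inversion gives $W_\I=W_{\I\setminus p}+uu^\top/s$. Here, $u\doteq e_p-W_{\I\setminus p}Me_p$ is supported on $\I$ with $u_p=1$, and the Schur complement $s$ lies in $(0,M_{pp}]$. Thus
\begin{equation}\label{eq:schur}
W_\I-W_{\I\setminus p}\succeq uu^\top .
\end{equation}
In particular, $W_\I$ is monotone in $\I$.

Let $v\in[-1,1]^N$ and $\I\doteq\{i:|v_i|<1\}$. We show by induction on $|\I|$ that, for each $p\in\I$, some random sign vector $z$ has mean $v$ and
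\begin{equation}\label{eq:induction}
\Cov(z)\preceq(1-v_p^2)W_\I+v_p^2W_{\I\setminus p}.
\end{equation}
This implies $\Cov(z)\preceq W_\I$, which also holds for $\I=\emptyset$ with $z=v$.

The line through $v$ in direction $u$ meets the cube in a segment that has $v$ in its relative interior. Choose an endpoint $v'=v+tu$ at random, with $\E t=0$. Its index set $\I'$ is a proper subset of $\I$. Continue from $v'$ by the induction hypothesis, keeping the index $p$ if $p\in\I'$. Then
\[
\Cov(z\mid v')\preceq\big(1-(v_p')^2\big)W_\I+(v_p')^2W_{\I\setminus p}.
\]
For $p\in\I'$ this follows from monotonicity. For $p\notin\I'$ it follows from $(v_p')^2=1$ and $W_{\I'}\preceq W_{\I\setminus p}$. Moreover, $\E(v_p')^2=v_p^2+\E t^2$ and $\Cov(v')=\E t^2\,uu^\top$. The law of total covariance and \eqref{eq:schur} now give \eqref{eq:induction}.

Finally, take $v=0$ and multiply $z$ by an independent uniform sign.
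\end{proof}

\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}

Set $\Lambda\doteq\sum_j\mu_ja_ja_j^\top$ and $\theta\doteq A\sqrt\eta$, so that $\Lambda_{ii}\leq\theta^2$. Condition \eqref{eq:plantcond} gives $\theta^{1/3}\leq\sqrt{2/\pi}<0.8$ and $c+\theta\leq c+\frac\pi2\theta^{2/3}\leq1$.

\paragraph{Over-compensating the correlations.}
Apply Lemma~\ref{lem:gsw} to $M\doteq(I_N+\Lambda/\theta)/(1+\theta)$, whose diagonal entries are at most one, and let $Z\doteq\E zz^\top$. The function $\chi(t)\doteq c(1+\theta)/(1+t/\theta)$ is convex on $[0,c]$. Since $c(1+\theta)\leq c+\theta$, we have $\chi(0)\leq c+\theta$ and $\chi(c)\leq\theta$. Hence $\chi(t)\leq c+\theta-t$ on $[0,c]$. The spectrum of $\Lambda$ lies in this interval, so $cZ\preceq cM^{-1}=\chi(\Lambda)\preceq(c+\theta)I_N-\Lambda$. Therefore,
\begin{equation}\label{eq:D}
D\doteq(c+\theta)I_N-\Lambda-cZ
\end{equation}
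satisfies $0\preceq D\preceq I_N$. Since $Z_{ii}=1$, we also have $D_{ii}\leq\theta$, and thus $|D_{il}|\leq\theta$ for all $i,l$.

\paragraph{Restoring the excess.}
Let $\circ$ denote the entry-wise product. For $n\geq2$, the Schur product theorem gives
\[
0\preceq D^{\circ n}\preceq I_N\circ D^{\circ(n-1)}\preceq\theta^{n-1}I_N .
\]
Define $R$ by $R_{ii}\doteq1$ and $R_{il}\doteq\sin(\theta^{-2/3}D_{il})$ for $i\neq l$. Then
\[
R=\operatorname{diag}\big(1-\sin(\theta^{-2/3}D_{ii})\big)+\theta^{-2/3}D+\sum_{n=3,5,\dots}(-1)^{(n-1)/2}\,\frac{\theta^{-2n/3}}{n!}D^{\circ n}.
\]
The first term is at least $(1-\theta^{1/3})I_N\succeq0.2I_N$, and the second is positive semidefinite. The $n$-th term of the series has norm at most $\theta^{n/3-1}/n!\leq1/n!$, so the series has norm at most $\sinh(1)-1<0.18$. Hence $R\succ0$.

Let $\zeta$ be the vector of signs of a centered Gaussian vector with covariance $R$. Since $\theta^{-2/3}|D_{il}|<\pi/2$, the arcsine formula for Gaussian signs yields
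\begin{equation}\label{eq:arcsine}
\E\zeta_i\zeta_l=\frac2\pi\arcsin R_{il}=\frac2\pi\theta^{-2/3}D_{il},\qquad i\neq l.
\end{equation}

\paragraph{The mixture.}
By \eqref{eq:plantcond}, the following is a probability law:
\[
Q\doteq\sum_j\frac{\mu_j}2(Q_{a_j}+Q_{-a_j})+c\operatorname{law}(z)+\frac\pi2\theta^{2/3}\operatorname{law}(\zeta)+\Big(1-\eta-c-\frac\pi2\theta^{2/3}\Big)Q_0 .
\]
For $s\sim Q$ and $i\neq l$, Eqs.~\eqref{eq:D} and \eqref{eq:arcsine} give $\E s_is_l=\Lambda_{il}+cZ_{il}+D_{il}=0$. The law $Q$ is invariant under $s\mapsto-s$, so products of one or three distinct coordinates also have mean zero. These moments determine all three-dimensional marginals, which are therefore uniform. \qed

\section{Proof of Theorem~\ref{thm:main} and related results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

Fix $\alpha\in(0,2/5]$ and an estimator achieving $b$. Define
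\[
A\doteq\frac{\alpha}{1-\alpha},\qquad \epsilon_0\doteq(1-\alpha)\epsilon,\qquad \eta_0\doteq\frac\delta{1-\delta},\qquad t\doteq\frac2{C(\alpha,\delta)}<1,
\]
and $\phi(\eta)\doteq1-\eta-\frac\pi2(\eta A^2)^{1/3}$. We have
\[
(1-\delta)\phi(\eta_0)=1-2\delta-\frac\pi2(1-\delta)^{2/3}(\delta A^2)^{1/3}>\frac{t^2}{(1-\alpha)^2}.
\]
Hence we can choose $c>0$ with
\begin{equation}\label{eq:c}
c<\phi(\eta_0),\qquad c(1-\delta)(1-\alpha)^2>t^2 .
\end{equation}
Let
\[
G\doteq\{g\in\cB:\ \|g_\X\|_\infty\leq\alpha\epsilon,\ \ |g(x)|>2b(x)\text{ for some }x\in\cX\}.
\]
We apply Lemma~\ref{lem:dual} to $V\doteq\{g_\X/\epsilon_0:g\in G\}\subseteq[-A,A]^N$ and $\cS\doteq\{cI_N\}$.

\paragraph{Excluding alternative (b).}
Suppose that (b) holds with vectors $a_j=(g_j)_\X/\epsilon_0$, $g_j\in G$, and weights $\mu_j$. By \eqref{eq:c} and continuity of $\phi$, we can scale the weights down so that their sum $\eta$ satisfies $\eta>\eta_0$ and $c\leq\phi(\eta)$. Let $Q$ be the law from Lemma~\ref{lem:plant}, and define
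\[
E\doteq\{s\in\{-1,1\}^N:\ |\hat f_{\epsilon_0s}(x)|>b(x)\text{ for some }x\in\cX\}.
\]
First, take $\ftr=0$ and $w=\epsilon_0s$ with $s\sim Q$. This noise law is in $\cW_3$, so $Q(E)\leq\delta$.

Next, take $\ftr=\pm g_j$ and $w=\epsilon_0s-\ftr_\X$ with $s\sim Q_{\pm a_j}$. The entries of $w$ are independent, have mean zero, and are bounded by $\epsilon_0+\alpha\epsilon=\epsilon$. The measurement is again $y=\epsilon_0s$. If $|\hat f_y-\ftr|\leq b$ everywhere, then $s\in E$, because $|g_j|>2b$ at some point. Hence $Q_{\pm a_j}(E)\geq1-\delta$. It follows that $Q(E)\geq\eta(1-\delta)>\delta$, a contradiction.

\paragraph{Constructing the noise kernel.}
Thus (a) holds: some $P'\succeq0$ satisfies $c\tr P'\leq\eta_0$ and $\|g_\X\|_{P'}^2\geq\epsilon_0^2$ on $G$. For $\tau\in(0,1)$, the matrix
\[
P\doteq(1-\tau)\frac{c(1-\delta)}{\epsilon^2}P'+\tau\frac{\delta}{N\epsilon^2}I_N
\]
is admissible, and $\|g_\X\|_P^2\geq(1-\tau)c(1-\delta)(1-\alpha)^2$ on $G$. By \eqref{eq:c}, the right-hand side exceeds $t^2$ for small $\tau$. For such $\tau$,
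\begin{equation}\label{eq:key}
g\in\cB,\quad\|g_\X\|_\infty\leq\alpha\epsilon,\quad\|g_\X\|_P\leq t\qquad\Longrightarrow\qquad|g|\leq2b\ \text{ on }\cX .
\end{equation}

\paragraph{Statement (i).}
Let $g\in\cB$ with $\|g_\X\|_P\leq1$. Suppose that $\|tg_\X\|_\infty>\alpha\epsilon$. Then $\|t'g_\X\|_\infty=\alpha\epsilon$ for some $t'\in(0,t)$. Applying \eqref{eq:key} to $t'g$ gives $\alpha\epsilon\leq2\max_ib(x_i)$, contrary to the hypothesis. Hence \eqref{eq:key} applies to $tg$, and $|g|\leq2b/t=C(\alpha,\delta)b$.

\paragraph{Statement (ii).}
Take $\alpha=2/5$, so that $t>2/5$. If $g\in\cB$, $\|g_\X\|_P\leq1$ and $\|g_\X\|_\infty\leq\epsilon$, then \eqref{eq:key} applies to $\frac25g$. Hence $|g|\leq5b$. \qed

\medskip
For the remark in Section~\ref{sec:main}, let $E$ be the set of $s$ for which the band computed from $y=\epsilon_0s$ misses the zero function. Coverage gives $Q(E)\leq\delta$. A band of half-width at most $b$ that contains $\pm g_j$ misses the zero function, so $Q_{\pm a_j}(E)\geq1-\delta$. The rest of the proof is unchanged.

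\subsection{Proof of Proposition~\ref{prop:sharp}}

Choose $\tau\in(0,1)$ with $2/(1+2\tau)>C$, and then an integer $m$ with $(1+\tau)^{-2}+(4\tau^4m)^{-1}\leq1$. Let $\cX=\X$ consist of $m$ groups of $n$ points. Let $k^f(x,x')$ be one if $x$ and $x'$ lie in the same group, and zero otherwise. A function in the RKHS takes a constant value $f_j$ on group $j$ and has squared norm $\sum_jf_j^2$. Set
\[
\Gamma_f\doteq\epsilon\sqrt{m/(n\delta)},\qquad b\doteq(1+2\tau)\Gamma_f/2,
\]
with $n$ so large that $\Gamma_f\leq\epsilon$ and $b<\alpha\epsilon/2$.

\paragraph{Width of the envelopes.}
Let $\mathbf 1_j$ be the indicator of group $j$. The vectors $\mathbf 1_j/\sqrt n$ are orthonormal, so every admissible $P$ satisfies $\sum_j\|\mathbf 1_j\|_P^2\leq n\delta/\epsilon^2$. Hence $\|\Gamma_f\mathbf 1_j\|_P\leq1$ for some $j$. On that group, $\rbox_P\geq\Gamma_f>Cb$.

\paragraph{Achievability.}
Estimate $f_j$ by half the mean of the measurements in group $j$. The error is $(\bar w_j-f_j)/2$, where the mean noise $\bar w_j$ satisfies $\E\bar w_j^2\leq\epsilon^2/n=\delta\Gamma_f^2/m$. The error can exceed $b$ in absolute value only if $|\bar w_j|>(1+2\tau)\Gamma_f-|f_j|$. At most $\tau^{-2}$ groups have $|f_j|>\tau\Gamma_f$, and for these the threshold is at least $2\tau\Gamma_f$. For the other groups, it is at least $(1+\tau)\Gamma_f$. By Markov's inequality and a union bound, the failure probability is at most
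\[
\tau^{-2}\frac{\delta}{4\tau^2m}+m\frac{\delta}{(1+\tau)^2m}\leq\delta .
\]
\qed

\subsection{Proof of Corollary~\ref{cor:deff}}

Write $\sigma=\sigma_\star$, $H=H_\sigma$ and $T\doteq(K+\sigma^2I_N)^{-1}$. Then $I_N=H+\sigma^2T$ and $\sigma^2\Gamma_f^2=\epsilon^2d_\star/\delta$.

\paragraph{Statement (i).}
Admissibility of $P_\star$ is immediate. Let $g\in\cB$ and $v\doteq g_\X$, with $\|v\|_{P_\star}\leq1$. Then $v^\top Hv\leq2\epsilon^2d_\star/\delta=2\sigma^2\Gamma_f^2$. With $u\doteq Tv$, the reproducing property gives
\[
v^\top Tv=u^\top v\leq\Gamma_f\sqrt{u^\top Ku}\leq\Gamma_f\sqrt{v^\top Tv}.
\]
Hence $v^\top Tv\leq\Gamma_f^2$ and $\|v\|_2^2=v^\top Hv+\sigma^2v^\top Tv\leq3\sigma^2\Gamma_f^2$.

For $x\in\cX$, let $a\doteq T(k_x)_\X$ and $e\doteq k_x-\sum_ia_ik_{x_i}$. Then $g(x)=\langle g,e\rangle_{\Hf}+a^\top v$ and $\|e\|_{\Hf}^2+\sigma^2\|a\|_2^2=\Sigma_\sigma(x)$. By the Cauchy--Schwarz inequality,
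\[
g(x)^2\leq\big(\|g\|_{\Hf}^2+\|v\|_2^2/\sigma^2\big)\Sigma_\sigma(x)\leq4\Gamma_f^2\Sigma_\sigma(x).
\]
Finally, $\Sigma_\sigma(x_i)=\sigma^2H_{ii}$, so $\|\rho_{P_\star}\|_N^2\leq4\Gamma_f^2\sigma^2d_\star/N=4b_\star^2$.

\paragraph{Statement (ii).}
Theorem~\ref{thm:main}(i) with $\alpha=2/5$ provides an admissible $P$ with $\rho_P\leq5b$. Let $g_i\doteq\sum_lT_{li}k_{x_l}$, so that $(g_i)_\X=He_i$. Define $s_i\geq0$ by $s_i^2\doteq\|g_i\|_{\Hf}^2/\Gamma_f^2+\|He_i\|_P^2$. By homogeneity, $H_{ii}=g_i(x_i)\leq s_i\rho_P(x_i)$. Moreover,
\[
\sum_is_i^2=\frac{\tr(HT)}{\Gamma_f^2}+\tr(PH^2)\leq\frac{d_\star}{\sigma^2\Gamma_f^2}+\tr P\leq\frac{2\delta}{\epsilon^2}.
\]
Summing over $i$ and using the Cauchy--Schwarz inequality gives $d_\star\leq\sqrt{2\delta N}\,\|\rho_P\|_N/\epsilon$. Hence $\|b\|_N\geq b_\star/(5\sqrt2)\geq b_\star/8$. \qed

\subsection{Proof of Proposition~\ref{prop:moments}}

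Achievability follows as in Appendix~\ref{app:valid}. For the converse, let $G$ be the set of $g\in\cB$ with $|g(x)|>2b(x)$ for some $x$. Apply Lemma~\ref{lem:dual} to $V\doteq\{g_\X:g\in G\}$ with $\eta_0=\delta$.

Suppose that (b) holds with $v_j=(g_j)_\X$, and scale the weights so that $\delta<\sum_j\mu_j\leq1$. The law $w=0$ belongs to $\cW(\cS)$. Therefore, on the data $y=\pm v_j$, the estimate is within $b$ of $\pm g_j$, and thus not within $b$ of zero. Now let $\ftr=0$, and let $w$ equal each of $\pm v_j$ with probability $\mu_j/2$, and zero otherwise. This law is in $\cW(\cS)$, but the estimator fails with probability greater than $\delta$.

Hence (a) holds with some $P'$. Take any $\cS$-admissible $P''$, and choose $\tau>0$ with $1-\tau>4/C^2$. The matrix $P\doteq(1-\tau)P'+\tau P''$ is $\cS$-admissible, and $\|g_\X\|_P>2/C$ on $G$. So, if $g\in\cB$ and $\|g_\X\|_P\leq1$, then $2g/C\notin G$. This means that $|g|\leq Cb$. \qed

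\section{Proof of Theorem~\ref{thm:matern}}\label{app:matern}

Write $d\doteq n_x$. In this section, $C$ denotes constants that may change from line to line and depend only on the kernel, $d$, $q$, $\Gamma_f$ and $\epsilon$. The Mat\'ern RKHS on $\cX$ consists of the restrictions of functions $F$ on $\R^d$ for which
\[
\|F\|^2\doteq\int|\widehat F(\omega)|^2(1+\|\omega\|_2^2)^{\nu+d/2}\,d\omega
\]
is finite, and its norm is equivalent to the smallest norm of an extension \citep[Chapter~10]{wendland}.

Set $h_N\doteq(N\delta^{1/q})^{-1/(2\nu+d+d/q)}$, $m\doteq\lceil1/h_N\rceil$ and $h\doteq1/m$. For large $N$ we have $h_N/2\leq h\leq h_N$, and $nh\to\infty$. Partition $\cX$ into $m^d$ cubes $\cX_j$ of side $h$, with centers $z_j$. For large $N$, the number $N_j$ of inputs in $\cX_j$ lies between $2^{-d}Nh^d$ and $2^dNh^d$. Since $\cW_{2q+1}\subseteq\cW_r\subseteq\cW_{2q}$, it suffices to prove an upper bound of order $h^\nu$ for $\cW_{2q}$ and a lower bound of order $h^\nu$ for $\cW_{2q+1}$.

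\subsection{Upper bound}

Let $L\doteq\lfloor\nu\rfloor$. On each cell, $\ftr$ is uniformly within $Ch^\nu$ of a polynomial of degree at most $L$. To see this, take an extension $F$ with $\|F\|\leq C$. In its Fourier inversion formula, replace $e^{\mathrm i\omega^\top x}$ by its Taylor polynomial of degree $L$ at $z_j$ when $h\|\omega\|_2\leq1$, and by zero otherwise. Then take the real part. By the Cauchy--Schwarz inequality, the error on $\cX_j$ is at most
\[
C\|F\|\Big(\int\min\{1,h\|\omega\|_2\}^{2L+2}\,\|\omega\|_2^{-2\nu-d}\,d\omega\Big)^{1/2}\leq Ch^\nu,
\]
where the integral converges because $0<\nu<L+1$.

Let $\psi_j(x)$ be the vector of monomials of degree at most $L$ in $(x-z_j)/h$. The matrices $G_j\doteq N_j^{-1}\sum_{x_i\in\cX_j}\psi_j(x_i)\psi_j(x_i)^\top$ are Riemann sums. As $nh\to\infty$, they converge, uniformly in $j$, to the positive-definite Gram matrix of the monomials on $[-\frac12,\frac12]^d$. Thus $\|G_j^{-1}\|\leq C$ for large $N$. On $\cX_j$, use the least-squares fit
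\[
\hat f_y(x)\doteq\psi_j(x)^\top G_j^{-1}\frac1{N_j}\sum_{x_i\in\cX_j}\psi_j(x_i)y_i .
\]
It reproduces polynomials of degree at most $L$, and its weights are bounded by $C/N_j$. Its error on $\cX_j$ is therefore at most $Ch^\nu+C\|\xi_j\|_\infty$, where $\xi_j\doteq N_j^{-1}\sum_{x_i\in\cX_j}\psi_j(x_i)w_i$.

Under $\cW_{2q}$, the $2q$-th moment of each entry of $\xi_j$ is the same as for independent noise with the same marginals. By Hoeffding's inequality, it is at most $CN_j^{-q}$. Hence, for $\kappa>0$,
\[
\Pr\Big[\max_j\|\xi_j\|_\infty>\kappa h^\nu\Big]\leq Ch^{-d}(Nh^d)^{-q}(\kappa h^\nu)^{-2q}\leq C\kappa^{-2q}\delta .
\]
A sufficiently large constant $\kappa$ makes this at most $\delta$, which proves the upper bound.

\subsection{Hiding one bump}

\begin{lemma}\label{lem:higher}
Let $a\in[-1,1]^{N'}$ and $0<\eta\leq\frac12\,9^{-q}(1+\|a\|_2^2)^{-q}$. Then there is a law $Q'$ on $\{-1,1\}^{N'}$ such that $\eta Q_a+(1-\eta)Q'$ is $(2q+1)$-wise uniform.
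\end{lemma}

\begin{proof}
Write $a^\I\doteq\prod_{i\in\I}a_i$. We need $\E_{Q'}s^\I=-\eta a^\I/(1-\eta)$ for $1\leq|\I|\leq2q+1$. Suppose that no such law exists. Then this moment vector lies outside the convex hull of the points $(s^\I)_\I$, $s\in\{-1,1\}^{N'}$. A separating hyperplane gives a polynomial $p(s)=\sum_{|\I|\leq2q+1}p_\I s^\I$ that is non-negative on $\{-1,1\}^{N'}$ and satisfies
\begin{equation}\label{eq:sep}
\E_{Q_0}p<\eta\,\E_{Q_a}p .
\end{equation}

The even part $p^+(s)\doteq(p(s)+p(-s))/2$ is non-negative and has degree at most $2q$. It satisfies $p\leq2p^+$ and $\E_{Q_0}p^+=\E_{Q_0}p$. Bonami's lemma \citep[Chapter~9]{odonnell} states that a polynomial of degree $\ell$ has $L^4(Q_0)$ norm at most $3^{\ell/2}$ times its $L^2(Q_0)$ norm. Together with H\"older's inequality $\|p^+\|_2\leq\|p^+\|_1^{1/3}\|p^+\|_4^{2/3}$, it gives $\|p^+\|_2\leq9^q\,\E_{Q_0}p$. By the Cauchy--Schwarz inequality and Parseval's identity,
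\[
\E_{Q_a}p\leq2\,\E_{Q_a}p^+\leq2\|p^+\|_2\Big(\sum_{|\I|\leq2q}(a^\I)^2\Big)^{1/2}\leq2\cdot9^q(1+\|a\|_2^2)^q\,\E_{Q_0}p .
\]
This contradicts \eqref{eq:sep}.
\end{proof}

\subsection{Lower bound}

Fix a smooth function $\varphi$ with compact support in $(-\frac12,\frac12)^d$ and $0\leq\varphi\leq\varphi(0)=1$. For $\lambda>0$, let $g_j(x)\doteq\lambda h^\nu\varphi((x-z_j)/h)$. A change of variables in the Fourier integral gives $\|g_j\|\leq\lambda\|\varphi\|$. Hence $g_j\in\cB$ and $|g_j|\leq\epsilon/2$ for small $\lambda$. The vector $a_j\doteq(2g_j(x_i)/\epsilon)_{x_i\in\cX_j}\in[-1,1]^{N_j}$ satisfies
\[
\|a_j\|_2^2\leq C\lambda^2Nh_N^{2\nu+d}=C\lambda^2(\delta h_N^d)^{-1/q}\leq C\lambda^2(m^d/\delta)^{1/q}.
\]
Fix $\lambda$ small enough that also $18C\lambda^2\leq1/4$; this choice is independent of $N$ and $\delta$. For large $N$, we have $1+\|a_j\|_2^2\leq2C\lambda^2(m^d/\delta)^{1/q}$. Lemma~\ref{lem:higher} then applies in every cell with $\eta\doteq2\delta/m^d$ and yields laws $Q_j'$.

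Independently for each cell, draw $U_j\in\{0,1\}$ with $\Pr[U_j=1]=\eta$. Draw the signs $(s_i)_{x_i\in\cX_j}$ from $Q_{a_j}$ if $U_j=1$, and from $Q_j'$ otherwise. Set $y\doteq\epsilon s/2$. Suppose that a constant $b<\lambda h^\nu/2$ is achievable for $\cW_{2q+1}$, and let $E$ be the event that $|\hat f_y(x)|>b$ for some $x$.

The vector $s$ is $(2q+1)$-wise uniform. Thus $y$ is a valid observation of $\ftr=0$, and $\Pr[E]\leq\delta$. Conditionally on $U_j=1$, the cells remain independent and the signs in cell $j$ are fully independent with mean $a_j$. The conditional law of $y-(g_j)_\X$ therefore lies in $\cW_{2q+1}$. As $g_j(z_j)>2b$, it follows that $\Pr[E\mid U_j=1]\geq1-\delta$.

The sum $U\doteq\sum_jU_j$ satisfies $\E U=2\delta$ and $\E U^2\leq2\delta(1+2\delta)$. By the Cauchy--Schwarz inequality,
\[
\big(2\delta(1-\delta)\big)^2\leq\big(\E[U\mathbf 1_E]\big)^2\leq\E U^2\,\Pr[E]\leq2\delta^2(1+2\delta).
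\]
This means $2(1-\delta)^2\leq1+2\delta$, which is false for $\delta\leq1/20$. Hence $b_r(N)\geq\lambda h^\nu/2$. \qed

\subsection{Energy constraints calibrated under full independence}\label{app:calibration}

Let $\delta\leq1/20$, and let $P\succ0$ satisfy $\Pr[\|w\|_P\leq1]\geq1-\delta$ for $w=\epsilon s$ with $s\sim Q_0$. The variable $Y\doteq\|w\|_P^2$ has mean $\epsilon^2\tr P$, and
\[
\E Y^2=\epsilon^4\Big((\tr P)^2+2\sum_{i\neq l}P_{il}^2\Big)\leq3(\E Y)^2.
\]
The Paley--Zygmund inequality gives $\Pr[Y>\E Y/2]\geq1/12>\delta$, so $\epsilon^2\tr P<2$. Hence $\delta P/2$ is admissible. By scaling and Lemma~\ref{lem:valid},
\[
\sup_x\rbox_P(x)\geq\sqrt{\delta/2}\,\sup_x\rbox_{\delta P/2}(x)\geq\sqrt{\delta/2}\;b_2(N).
\]
For fixed $\delta$, the right-hand side is of order $N^{-\nu/(2\nu+2n_x)}$ by Theorem~\ref{thm:matern}.

\end{document}
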